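# Submodular Function Maximization by One Exchange per Round —A Short Proof of Shioura's Theorem—

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura (2009) showed that a sum of nondecreasing M$^\natural$-concave functions vanishing at the empty set can be maximized over a matroid in polynomial time within a factor $1-1/e-\varepsilon$, and within $1-1/e$ if the functions are integer-valued. His algorithm uses value oracles, a membership oracle, and an oracle for the multilinear extension. We give a short proof with the same oracles. Our algorithm keeps one base and makes the best single exchange in each round, and a round is analyzed by adding three inequalities. No relaxation, rounding, stochastic process, or differential equation is needed. The ratio is $1-1/e$ for real values as well. The argument extends to integral polymatroids, either deterministically with an analogous expectation oracle, or with high probability using only value and membership oracles.

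*Keywords:* Submodular function; matroid; polymatroid; base exchange; discrete concavity.

Mathematics Subject Classification: 90C27

## 1. Introduction

### 1.1. *Main Result*

The subject of this paper is the problem

$$\text{(P)}\qquad \text{Maximize } f(X)\quad\text{subject to } X\in\mathcal F.$$

Here $\mathcal M=(N,\mathcal F)$ is a matroid on $n$ elements, given by a membership oracle, and $f:2^N\to\mathbb R$ is nondecreasing and submodular with $f(\emptyset)=0$. We write OPT for the optimal value. After discarding useless elements, every $j\in N$ satisfies $\{j\}\in\mathcal F$ and $f(\{j\})>0$.

The *multilinear extension* of $f$ is
$$\Psi(x)=\mathrm E[f(R)]\qquad(x\in[0,1]^N),$$
where $R$ contains each $j$ independently with probability $x(j)$. Calinescu et al. [4] used $\Psi$ to round fractional solutions, and obtained the ratio $1-1/e$ for sums of weighted rank functions. Shioura [16] generalized their result as follows. The oracle for $\Psi$ in the statement is a standing assumption of his paper [16, Section 2.3].

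**Theorem 1.1 ([16, Theorem 1.4]).** *Let $f=\sum_{k=1}^m f_k$, where each $f_k$ is nondecreasing and M$^\natural$-concave with $f_k(\emptyset)=0$. Assume oracles for the $f_k$, for $\Psi$, and for membership in $\mathcal F$. Put $\Lambda=\max[0,\max_j\log(1/f(\{j\}))]$.*

*(i) Given $\varepsilon>0$, one can approximate (P) within $1-1/e-\varepsilon$ in time polynomial in $n$, $m$, $\log f(N)$, $\Lambda$, and $\log(1/\varepsilon)$.*

*(ii) For integer-valued $f_k$, one can approximate (P) within $1-1/e$ in time polynomial in $n$, $m$, and $\log f(N)$.*

The proof in [16] finds subgradients of concave closures by L$^\natural$-concave maximization and solves a relaxation by the ellipsoid method. It then compares the relaxation with $\Psi$ and applies pipage rounding. We prove the following stronger statement directly. Oracle calls and arithmetic operations on function values count as single steps.

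**Theorem 1.2.** *Let $f$ be nondecreasing and submodular with $f(\emptyset)=0$. Given oracles for $\Psi$ and for membership in $\mathcal F$, a deterministic algorithm finds a $(1-1/e)$-approximate solution of (P) with $\mathrm O(n^5)$ oracle calls, in time polynomial in $n$.*

Sums of M$^\natural$-concave functions are submodular (Section 2.3), so both parts of Theorem 1.1 follow. The only theorem cited in the proof is Brualdi's exchange theorem for bases.

### 1.2. *Extension*

For $v\in\mathbb Z_+^N$, let $[\mathbf 0,v]_{\mathbb Z}$ be the set of integer points of the box $[\mathbf 0,v]$, and let $\chi_j$ be the $j$-th unit vector. Let $h:[\mathbf 0,v]_{\mathbb Z}\to\mathbb R$ be nondecreasing, with $h(\mathbf 0)=0$ and with *diminishing returns*:
$$h(x+\chi_j)-h(x)\ \ge\ h(y+\chi_j)-h(y)\qquad(\mathbf 0\le x\le y\le v-\chi_j).\tag{1.1}$$
For an integral polymatroid $P\subseteq[\mathbf 0,v]_{\mathbb Z}$ given by a membership oracle, consider

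$$\text{(GP)}\qquad\text{Maximize } h(x)\quad\text{subject to } x\in P.$$

Again we may suppose that $\chi_j\in P$ and $h(\chi_j)>0$ for all $j$. Shioura [16, Theorem 1.6] treats the case in which $h$ is a sum of nondecreasing M$^\natural$-concave functions.

For $R\subseteq N$, let $x_R$ agree with $x$ on $R$ and vanish elsewhere. The *box oracle* takes $t\in[0,1]$ and $z,x\in\mathbb Z_+^N$ with $z+x\le v$. It returns $\mathrm E[h(z+x_R)]$, where $R$ contains each element independently with probability $t$.

**Theorem 1.3.** *Let $h$ be nondecreasing and satisfy $h(\mathbf 0)=0$ and (1.1). Given a membership oracle for $P$, a $(1-1/e)$-approximate solution of (GP) can be found*

*(i) deterministically, given the box oracle, in time polynomial in $n$ and $\log\|v\|_\infty$;*

*(ii) with probability at least $1-\theta$, given only a value oracle for $h$, in time polynomial in $n$, $\log\|v\|_\infty$, and $\log(1/\theta)$.*

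For $v=\mathbf 1$ the box oracle is an evaluation of $\Psi$. For general $v$ it differs from the oracle in [16], which evaluates the multilinear extension of $X\mapsto h(a+\chi_X)$ on a unit cube inside $[\mathbf 0,v]$. We call the latter the *unit-cube oracle*.

For completeness, we also give short proofs of Shioura's results on the relaxation [16, Theorems 1.3 and 1.5], and of his polymatroid theorem with the unit-cube oracle. These proofs do use the ellipsoid method. They are not needed for Theorems 1.1–1.3. Let $\overline P$ be the convex hull of $P$. Let $\overline h_k$ be the *concave closure* of $h_k$, that is, its least concave majorant on $[\mathbf 0,v]$.

**Theorem 1.4 (cf. [16]).** *Let $h=\sum_{k=1}^m h_k$, where each $h_k$ is nondecreasing and M$^\natural$-concave with $h_k(\mathbf 0)=0$. Assume oracles for the $h_k$ and for membership in $P$. Put $\tilde h=\sum_k\overline h_k$, $U=\lceil h(v)\rceil+1$, and $\Lambda=\max[0,\max_j\log(1/h(\chi_j))]$. The following can be found deterministically in time polynomial in $n$, $m$, $\log U$, $\Lambda$, and $\log\|v\|_\infty$, and in case (i) also in $\log(1/\varepsilon)$:*

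*(i) a $(1-\varepsilon)$-approximate maximizer of $\tilde h$ over $\overline P$;*

*(ii) an exact maximizer, if the $h_k$ are integer-valued (in which case $\Lambda=0$);*

*(iii) a $(1-1/e)$-approximate solution of (GP), if the unit-cube oracle is available.*

### 1.3. *Organization of the paper*

Section 2 collects elementary facts, and Section 3 proves Theorem 1.2 and hence Theorem 1.1. Theorems 1.3 and 1.4 are proved in Sections 4 and 5.

**Remark 1.5.** The ratio $1-1/e$ for general nondecreasing submodular functions is known. It was obtained by continuous greedy and rounding [5], and by non-oblivious local search [7]. Continuous greedy and rounding also apply to (GP) [6,17]. The deterministic algorithm of [3] needs no oracle for $\Psi$, but it loses $\varepsilon$ and its running time is exponential in $1/\varepsilon$.

The simplest earlier proof that we know, and the closest to ours, is due to Ganz Rozenman, Kulik, Schwartz, and Singh [10]. They exchange elements of a base $X$ at the events of a nonhomogeneous Poisson process. A differential inequality for the expectation of $\Psi(t\chi_X)$ then gives the ratio $(1-\varepsilon)(1-1/e)$ in expectation. Fu et al. [8] study a maximum-gain rule within the same process.

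We take from [10] the potential $\Psi(t\chi_X)$ and the use of single exchanges as $t$ grows. Our three inequalities are finite counterparts of the estimates behind that method. The simplification is that, if the best neighboring base is chosen at equally spaced times, they hold with no error term and add up to a one-step recurrence. This removes the random process, the conditioning on its state, the passage to a limit, and the integration. The price is a larger polynomial running time. A second observation, that one should sample whole coordinates rather than single units, carries the proof over to polymatroids.

A recurrence of the same form occurs in [1]. Removing the last small loss by guessing one element is a standard device, used for this purpose in [7].

## 2. Preliminaries

### 2.1. *Matroids and polymatroids*

We write $\chi_X$ for the characteristic vector of $X$, and $X+j$ and $X-j$ for $X\cup\{j\}$ and $X\setminus\{j\}$. For $w\in\mathbb R^N$ we put $w(X)=\sum_{j\in X}w(j)$. The symbol $\vee$ denotes the componentwise maximum.

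**Theorem 2.1 (Brualdi [2]; see [14, Corollary 39.12a]).** *For bases $X,Z$ of a matroid there is a bijection $\pi:X\setminus Z\to Z\setminus X$ such that $X-i+\pi(i)$ is a base for every $i\in X\setminus Z$.*

An integral polymatroid has the form
$$P=\{x\in\mathbb Z_+^N\mid x(Z)\le\rho(Z)\ (Z\subseteq N)\},$$
where $\rho$ is integer-valued, nondecreasing, and submodular with $\rho(\emptyset)=0$. Its maximal vectors, or *bases*, are those with $x(N)=\rho(N)$. A base is found by raising each coordinate in turn as far as possible, using binary search. For $z\in P$, the contraction $P/z=\{x\in\mathbb Z^N_+\mid z+x\in P\}$ is again an integral polymatroid (see [9]).

### 2.2. *Multilinear extension*

The following facts are standard [5].

**Proposition 2.2.** *The function $\Psi$ is affine in each coordinate, and for $x,y\in[0,1]^N$ and $Z\subseteq N$,*
$$\nabla\Psi(x)\ge\nabla\Psi(y)\quad\text{if } x\le y,\tag{2.1}$$
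$$f(Z)\le\Psi(x)+\nabla\Psi(x)^\top\chi_Z.\tag{2.2}$$

**Proof.** Conditioning on whether $j\in R$ shows that $\Psi$ is affine in $x(j)$, with slope $\mathrm E[f(R+j)-f(R-j)]$. If $x\le y$, the two random sets can be coupled so that the first is contained in the second, and submodularity gives (2.1). For (2.2), take expectations in
$$f(Z)\le f(R\cup Z)\le f(R)+\sum_{j\in Z}\bigl(f(R+j)-f(R-j)\bigr).\qquad\square$$

### 2.3. *M$^\natural$-concave functions*

A function $h$ on $[\mathbf 0,v]_{\mathbb Z}$ is *M$^\natural$-concave* [13] if, whenever $x(j)>y(j)$,
$$h(x)+h(y)\le h(x-d)+h(y+d)$$
holds for $d=\chi_j$ or for some $d=\chi_j-\chi_i$ with $x(i)<y(i)$. Set functions correspond to $v=\mathbf 1$.

For $x\le y$, apply this definition to the pair $(y+\chi_j,\,x)$. Only $d=\chi_j$ is available, and it gives (1.1). Hence sums of M$^\natural$-concave functions satisfy (1.1), which for set functions is submodularity.

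## 3. Exchange Algorithm for Matroids

A *neighbor* of a base $X$ is a base $Y$ with $|Y\setminus X|\le1$. In particular, $X$ is its own neighbor. Let $T\ge n$ be an integer.

**Procedure** Exchange$(T)$

**Step 1:** Let $X$ be any base.

**Step 2:** For $s=1,\dots,T$, replace $X$ by a neighbor $Y$ maximizing $\Psi(\frac sT\chi_Y)$.

**Step 3:** Output $X$.

**Lemma 3.1.** *Suppose that a round $s\ge n$ replaces $X$ by $Y$. Then*
$$\mathrm{OPT}-\Psi\bigl(\tfrac sT\chi_Y\bigr)\le\frac T{T+1}\Bigl(\mathrm{OPT}-\Psi\bigl(\tfrac{s-1}T\chi_X\bigr)\Bigr).$$

**Proof.** Since $f$ is nondecreasing, some base $X^*$ is optimal. Put $t=s/T$ and
$$\alpha=\Psi\bigl(\tfrac{s-1}T\chi_X\bigr),\qquad\beta=\Psi(t\chi_X),\qquad\gamma=\Psi(t\chi_Y),\qquad w=\nabla\Psi(t\chi_X).$$
The choice of $Y$ gives $\gamma\ge\beta$. We claim that
$$T(\beta-\alpha)\ge w(X),\tag{3.1}$$
$$T(\gamma-\beta)\ge w(X^*)-w(X),\tag{3.2}$$
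$$w(X^*)\ge\mathrm{OPT}-\beta.\tag{3.3}$$

By (2.1), the gradient is at least $w$ along the segment from $\frac{s-1}T\chi_X$ to $t\chi_X$. This gives (3.1). Inequality (3.3) is (2.2) with $Z=X^*$.

For (3.2), consider a neighbor $X-i+j$ with $i\in X$ and $j\notin X$. Removing $i$ lowers $\Psi(t\chi_X)$ by exactly $tw(i)$. Adding $j$ afterwards raises it by at least $tw(j)$, by (2.1). Hence $t(w(j)-w(i))\le\gamma-\beta$. Summing over the at most $n\le s$ pairs given by Theorem 2.1 for $X$ and $X^*$, we get
$$t\bigl(w(X^*)-w(X)\bigr)\le s(\gamma-\beta),$$
which is (3.2).

Adding the three inequalities yields $T(\gamma-\alpha)\ge\mathrm{OPT}-\beta\ge\mathrm{OPT}-\gamma$. This rearranges to the assertion. $\square$

We apply the lemma for $s=n,\dots,T$. Since $\Psi\ge0$ and $\Psi(\chi_X)=f(X)$, the output satisfies
$$\mathrm{OPT}-f(X)\le\Bigl(1-\frac1{T+1}\Bigr)^{T+1-n}\mathrm{OPT}\le e^{-1+n/T}\,\mathrm{OPT}.\tag{3.4}$$

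**Proof of Theorem 1.2.** For each $p\in N$, run Exchange$(2n^2)$ on the contraction $\mathcal M/p$ with objective $f(X+p)-f(\{p\})$. The multilinear extension of this objective is $\Psi(x+\chi_p)-\Psi(\chi_p)$, so the given oracle suffices. Let $X_p$ be the output, and return the best of the sets $X_p+p$. There are $n$ runs of $2n^2$ rounds, and each round makes $\mathrm O(n^2)$ oracle calls.

By submodularity, some element $p$ of an optimal base has $f(\{p\})\ge\mathrm{OPT}/n$. For this $p$, the contracted problem has optimal value $\mathrm{OPT}-f(\{p\})\le e^{-1/n}\,\mathrm{OPT}$. Thus (3.4) gives
$$\mathrm{OPT}-f(X_p+p)\le e^{-1+1/(2n)}\,e^{-1/n}\,\mathrm{OPT}\le\mathrm{OPT}/e.\qquad\square$$

This also completes the proof of Theorem 1.1.

## 4. Extension of the Exchange Algorithm

For (GP), an exchange must be able to move many units at once. Let $L$ be the number of binary digits of $\|v\|_\infty$, and put
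$$D=\{2^\ell(\chi_j-\chi_i)\mid i,j\in N,\ 0\le\ell<L\},\qquad K=n^2L,\qquad T=2K^2.$$
The *neighbors* of a base $x$ are the vectors of $(x+D)\cap P$. They are bases, there are at most $K$ of them, and $x$ is one of them.

Put $\Phi_t(x)=\mathrm E[h(x_R)]$, where $R$ contains each element independently with probability $t$. The procedure starts from any base. In round $s=1,\dots,T$ it moves to a neighbor maximizing $\Phi_{s/T}$.

### 4.1. *Analysis of one round*

Theorem 2.1 is replaced by the following form of a standard fact on exchange capacities (cf. [9]).

**Lemma 4.1.** *For bases $x,y$ of $P$, we can write $y-x=d_1+\dots+d_q$ with $q\le K$, where each $x+d_r$ is a neighbor of $x$ lying coordinatewise between $x$ and $y$.*

**Proof.** Put $u=y-x$, $I=\{i\mid u(i)<0\}$, and $J=\{j\mid u(j)>0\}$. The slack $\sigma(Z)=\rho(Z)-x(Z)$ is nonnegative and submodular. Hence its value on a union or an intersection of sets is at most the sum of its values on those sets. For $i\in I$ and $j\in J$, let $Z_{ij}$ minimize $\sigma$ among the sets containing $j$ but not $i$.

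Consider the transportation problem with supplies $-u(i)$, demands $u(j)$, and capacities $\sigma(Z_{ij})$. By the max-flow min-cut theorem, it has an integral solution $(\lambda_{ij})$ provided that
$$u(J')+u(I\setminus I')\le\sum_{i\in I',\,j\in J'}\sigma(Z_{ij})\qquad(I'\subseteq I,\ J'\subseteq J).$$
If $I'$ or $J'$ is empty, the left side is nonpositive, since $u(N)=0$. Otherwise $Z=\bigcup_{j\in J'}\bigcap_{i\in I'}Z_{ij}$ contains $J'$ and avoids $I'$, so
$$u(J')+u(I\setminus I')\le u(Z)\le\sigma(Z)\le\sum_{i\in I',\,j\in J'}\sigma(Z_{ij}).$$

For an integer $0\le\mu\le\lambda_{ij}$, the vector $x+\mu(\chi_j-\chi_i)$ lies between $x$ and $y$. It belongs to $P$ because $\mu\le\sigma(Z_{ij})$. Expanding each $\lambda_{ij}$ in binary finishes the proof. $\square$

**Lemma 4.2.** *Suppose that a round $s\ge K$ replaces $x$ by $y$. Then*
$$\mathrm{OPT}-\Phi_{s/T}(y)\le\frac T{T+1}\bigl(\mathrm{OPT}-\Phi_{(s-1)/T}(x)\bigr).$$

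**Proof.** Let $x^*$ be an optimal base. Put $t=s/T$, $\alpha=\Phi_{(s-1)/T}(x)$, $\beta=\Phi_t(x)$, and $\gamma=\Phi_t(y)\ge\beta$. With $R$ sampled with probability $t$, define
$$w_j(a)=\mathrm E[h(x_{R-j}+a\chi_j)-h(x_{R-j})],\qquad w(z)=\sum_{j\in N}w_j(z(j)).$$
Each $w_j$ is concave on $\{0,\dots,v(j)\}$ by (1.1). It suffices to verify (3.1)–(3.3) with $x,x^*$ in place of $X,X^*$.

The set function $Z\mapsto h(x_Z)$ is nondecreasing and submodular. At $t\mathbf 1$, its multilinear extension has value $\Phi_t(x)$ and partial derivatives $w_j(x(j))$. So (3.1) follows from (2.1) as before.

Inequality (3.3) is the expectation of the following consequence of (1.1) and monotonicity:
$$h(x^*)\le h(x_R\vee x^*)\le h(x_R)+\sum_{j\in N}\bigl(h(x_{R-j}+x^*(j)\chi_j)-h(x_{R-j})\bigr).$$

For (3.2), let $x+d$ be a neighbor with $d=\mu(\chi_j-\chi_i)$ and $i\ne j$. Lowering coordinate $i$ by $\mu$ changes $\Phi_t$ by exactly $t[w_i(x(i)-\mu)-w_i(x(i))]$. Raising coordinate $j$ afterwards adds at least $t[w_j(x(j)+\mu)-w_j(x(j))]$, by (1.1). Hence $t(w(x+d)-w(x))\le\gamma-\beta$.

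Now decompose $x^*-x$ by Lemma 4.1. In each coordinate, the nonzero entries of the $d_r$ have a common sign. Concavity of the $w_j$ therefore gives
$$t\bigl(w(x^*)-w(x)\bigr)\le\sum_{r=1}^q t\bigl(w(x+d_r)-w(x)\bigr)\le s(\gamma-\beta),$$
which is (3.2). $\square$

### 4.2. *Proof of Theorem 1.3*

(i) As in (3.4), the output of the procedure falls short of the optimum by at most $e^{-1+K/T}\mathrm{OPT}=e^{-1+1/(2K)}\mathrm{OPT}$.

For each $z=2^\ell\chi_j\in P$ with $0\le\ell<L$, run the procedure on $P/z$ with objective $h(z+x)-h(z)$, keeping the same $D$, $K$, and $T$. Return the best of the resulting vectors $z+x$. In total, at most $2K^4$ expectations are evaluated.

An optimal solution $x^*$ is a sum of at most $nL\le K$ such vectors $z\le x^*$. By (1.1), one of them has $h(z)\ge\mathrm{OPT}/K$. Its contracted problem has optimal value $\mathrm{OPT}-h(z)\le e^{-1/K}\mathrm{OPT}$, and therefore
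$$\mathrm{OPT}-h(z+x)\le e^{-1-1/(2K)}\,\mathrm{OPT}\le\Bigl(\frac1e-\frac1{9K}\Bigr)\mathrm{OPT}.\tag{4.1}$$
The last step uses $e^{-1/(2K)}\le1-1/(2K+1)$ and $e(2K+1)\le9K$.

(ii) Every expectation used above is that of a variable $h(z+y_R)$ with $z+y\in P$, so the variable lies in $[0,\mathrm{OPT}]$. Put $\eta=1/(18KT)$, and replace each expectation by the mean of $\lceil\eta^{-2}\ln(4K^4/\theta)\rceil$ fresh samples. By Hoeffding's inequality and a union bound, all errors are at most $\eta\,\mathrm{OPT}$ with probability at least $1-\theta$.

In that event, each chosen neighbor is within $2\eta\,\mathrm{OPT}$ of the best one. The proof of Lemma 4.2 applies to an arbitrary current base, so the additional loss over a run is at most $2T\eta\,\mathrm{OPT}=\mathrm{OPT}/(9K)$. The margin in (4.1) absorbs this loss. The final candidates are compared by their exact values. $\square$

## 5. The Relaxed Problem

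We prove Theorem 1.4 from the following published results.

**(A)** An M$^\natural$-concave function on $[\mathbf 0,v]_{\mathbb Z}$ plus a linear function can be maximized in time polynomial in $n$ and $\log\|v\|_\infty$ [13,15].

**(B)** For rational polytopes with a known bound on the encoding length of their vertices or defining inequalities, linear optimization and separation are polynomial-time equivalent [11, Theorem 6.4.9].

**(C)** Let $C$ be a convex body with a membership oracle and known inner and outer balls. Let $g:\mathbb R^N\to\mathbb R$ be convex, computable to any precision, and Lipschitz with a known constant. Then a point $x$ within distance $\eta$ of $C$, with $g(x)\le\min_Cg+\eta$, can be found in oracle time polynomial in $\log(1/\eta)$ and the encoding length of these data [11, Theorem 4.3.13]. The cited theorem compares $x$ with the points lying $\eta$-deep in $C$. The present form follows by decreasing $\eta$ and moving a minimizer slightly toward the center of the inner ball.

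**(D)** Let $x\in\overline P$, $a=\lfloor x\rfloor$, and $d=x-a$, and let $N'$ be the support of $d$. The sets $X\subseteq N'$ with $a+\chi_X\in P$ form a matroid whose polytope contains $d$ [9]. Moreover, $\overline h_k(x)=h_k(a)+\overline f_k(d)$, where $f_k(X)=h_k(a+\chi_X)-h_k(a)$ for $X\subseteq N'$. The latter is the integral concavity of M$^\natural$-concave functions [13, Theorem 6.42].

**Proof of Theorem 1.4 (ii).** The polytope
$$Q_k=\{(x,\xi)\mid x\in[\mathbf 0,v],\ 0\le\xi\le\overline h_k(x)\}$$
is the convex hull of the integer points $(y,0)$ and $(y,h_k(y))$ with $y\in[\mathbf 0,v]_{\mathbb Z}$. Maximizing $p^\top x+q\xi$ over it is trivial for $q\le0$, and is an instance of (A) for $q>0$. Linear optimization over $\overline P$ is done by the greedy algorithm.

By (B), we can separate over each of these polytopes, and hence over
$$\{(x,\xi_1,\dots,\xi_m)\mid x\in\overline P,\ (x,\xi_k)\in Q_k\text{ for all }k\}.$$
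A second use of (B) maximizes $\sum_k\xi_k$ over this polytope. $\square$

**Proof of Theorem 1.4 (i).** As in [12,16], LP duality gives, for $x\in[\mathbf 0,v]$,
$$\overline h_k(x)=\min_p\ \max_{y\in[\mathbf 0,v]_{\mathbb Z}}\{h_k(y)+p^\top(x-y)\}.$$
While $p(j)\le0$, the inner maximum is attained with $y(j)=v(j)$ and is nonincreasing in $p(j)$. While $p(j)\ge U$, it is attained with $y(j)=0$ and is nondecreasing in $p(j)$. So we may restrict $p$ to $[0,U]^N$. The formula then extends $\overline h_k$ to a concave function on $\mathbb R^N$ that is $nU$-Lipschitz in the maximum norm.

The inner maximum is convex and Lipschitz in $p$, and (A) evaluates it. Hence (C) evaluates the extended $\overline h_k$ to any precision.

Now apply (C) to $-\tilde h$ on $\overline P$. This body contains the unit simplex, and it has a membership test by (B). We obtain $x'$ within distance $\eta$ of $\overline P$, with $\tilde h(x')\ge\max_{\overline P}\tilde h-\eta$. Since $\overline P$ is down-closed, $x=(x'-\eta\mathbf 1)\vee\mathbf 0$ lies in $\overline P$, and
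$$\tilde h(x)\ge\max_{\overline P}\tilde h-(1+mnU)\eta.$$
Thus any additive error $\delta$ is achieved in time polynomial in $n$, $m$, $\log U$, $\log\|v\|_\infty$, and $\log(1/\delta)$. Taking $\delta=\varepsilon h(\chi_j)$ for any $j$ proves (i). $\square$

**Proof of Theorem 1.4 (iii).** Compute $x\in\overline P$ with $\tilde h(x)\ge\mathrm{OPT}-\delta$. Following [16], pass to the unit cube at $a=\lfloor x\rfloor$. Run Exchange$(T)$ on the matroid of (D) with $f=\sum_kf_k$, where $K$ and $T$ are as in Section 4.

Put $V=\sum_k\overline f_k(d)=\tilde h(x)-h(a)$. For each $f_k$, the right side of (2.2) is affine in $\chi_Z$, so it also majorizes $\overline f_k$. Summing over $k$ gives $V\le\beta+w^\top d$, in the notation of Lemma 3.1. Since $w\ge\mathbf 0$, a base $X^*$ of maximum $w$-weight satisfies $w(X^*)\ge w^\top d\ge V-\beta$.

The proof of Lemma 3.1 uses the optimality of $X^*$ only in (3.3). Hence (3.4) holds with $V$ in place of OPT. With $c=e^{-1+1/(2K)}$, the output $X$ satisfies
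$$h(a+\chi_X)\ge h(a)+(1-c)V\ge(1-c)\,\mathrm{OPT}-\delta.$$

Finally, use this algorithm on each contracted problem of Section 4.2, after deleting the coordinates that vanish on $P/z$. Throughout, fix $\delta=h(\chi_j)/(9K)\le\mathrm{OPT}/(9K)$, where $h$ and OPT refer to the original problem and $j\in N$ is arbitrary. Then (4.1) holds up to the additive term $\delta$, and its margin gives the ratio $1-1/e$. $\square$
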